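# Dynamic parameterized quantum circuits with arbitrary feedforward: classically simulable on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mid-circuit measurement and classical feedforward can make even constant-depth quantum circuits hard to simulate. They have therefore been proposed as a route to variational circuits that are both trainable and classically hard. Existing average-case simulation results cover only local feedforward. We study randomly initialized circuits of size $N$ run by an arbitrary classical controller. The controller reads all earlier outcomes, but not the parameters, and decides what to do next and to which qubits. We prove that:

1. Every bounded loss can be estimated classically, with root-mean-square error $\epsilon$, in time $\mathrm{poly}(N,1/\epsilon)$ if the entangling power of the gates is bounded below. Quasi-polynomial time suffices without this condition.
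2. Under the same condition, absence of barren plateaus implies average-case classical simulability, for any depth, connectivity and controller.
3. For Pauli losses and a class of gates that includes Haar-random ones, feedforward never gives a larger variance than resets do.

## I. Introduction

A variational quantum algorithm tunes a parameterized circuit to minimize a loss. For such an algorithm to be useful, the circuit should meet three requirements:

1. **Expressivity:** it can represent a good solution.
2. **Trainability:** the optimizer can find that solution. In particular, the loss should not be exponentially concentrated, a situation known as a barren plateau.
3. **Classical hardness:** a classical computer cannot do the same job.

Cerezo et al. [2] asked whether avoiding barren plateaus always makes the loss easy to compute at typical parameters. Dynamic circuits are a natural place to look for an exception. Deshpande et al. [1] showed that measuring a qubit and applying a conditional gate *to the same qubit* can remove barren plateaus while retaining expressivity. They also observed that the resulting circuits are easy to simulate on average by Pauli propagation [3].

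That observation leaves out the main resource of dynamic circuits. In teleportation, error correction and measurement-based computation, a classical controller collects outcomes from the whole device and acts elsewhere. Such controllers already appear in variational proposals [4]. They make local expectation values of constant-depth circuits as hard as discrete logarithms in the worst case [5]. Moreover, classical memory is never scrambled by the random gates. One could therefore hope that a good controller keeps the loss both visible and classically hard at random initialization.

In this work we show that no controller that is blind to the parameters can do so.

### A. Structure of this work

Section I B summarizes the results. Section II defines the circuits and discusses earlier work. Sections III and IV give the formal statements on simulation and on barren plateaus, and Section V concludes. The appendices contain the full proofs.

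### B. Our results and contributions

#### 1. Classical simulability

As in Ref. [1], the circuits are *locally scrambling*: each preparation and each entangling gate is followed by random single-qubit gates. Everything else may depend on earlier outcomes, including the choice of gates, the qubits they act on, and when and in which basis to measure.

**Theorem 1 (Arbitrary feedforward is easy on average, informal).** *If the two-qubit gates have entangling power $\Omega(1)$, then the expectation of any bounded function of the measurement record can be estimated classically in polynomial time, to inverse-polynomial error, for all but an inverse-polynomial fraction of the parameters.*

The theorem covers Haar-random gates and fixed CZ, CNOT or iSWAP entanglers. It needs no noise and treats the controller as a black box. Inverse-polynomial precision is the relevant regime, because a loss without a barren plateau may fluctuate only on that scale.

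**Theorem 2 (Weak gates, informal).** *With no assumption on the entangling power, quasi-polynomial time suffices.*

#### 2. Barren plateaus

**Theorem 3 (No feedforward beats a reset, informal).** *For the gate ensembles of Ref. [1], the variance of a Pauli loss does not decrease if mid-circuit measurements are replaced by resets and the controller is fed random bits fixed at initialization.*

## II. Dynamic circuits with arbitrary feedforward

### A. The model

**Definition 1 (Adaptive circuit).** An adaptive circuit starts with no qubits, runs for $N\ge2$ steps, and produces a record $x\in\{0,1\}^N$. Its parameters $\theta=(\theta_1,\dots,\theta_N)$ are independent random variables. At step $t$ a *controller* reads $x_{<t}$ and selects one of the following operations, together with the qubits it acts on.

1. **Preparation.** Add a qubit in the state $V|0\rangle$, where $V$ is distributed as a single-qubit 2-design.
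2. **Two-qubit gate.** Apply a unitary distributed as $(V\otimes V')G$. Here $V,V',G$ are independent, $V$ and $V'$ are single-qubit 2-designs, and $G$ is any fixed or random gate.
3. **Single-qubit gate.** Apply any fixed or random single-qubit unitary.
4. **Measurement.** Measure a qubit in the computational basis and remove it.

For each $x_{<t}$, the unitary used at step $t$ is a function of $\theta_t$ alone. The bit $x_t$ is the outcome in case 4 and a fair coin otherwise. The *loss* is
$$L(\theta)=\mathbb E[f(x)\mid\theta],\qquad f:\{0,1\}^N\to[-1,1].$$
Neither the controller's choices nor $f$ has direct access to $\theta$. We assume that every qubit is measured by step $N$, which at most doubles $N$.

Several other operations reduce to these.

- **Reused qubits.** A qubit that is measured and kept is in a state known to the controller. The controller tracks it classically until its next scrambling gate, which then counts as a preparation. A Haar-random two-qubit gate supplies such a gate on each input.
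- **Routing.** A conditional SWAP is a relabeling of qubits.
- **Stochastic operations.** The coins generate Pauli noise, random resets and readout errors, up to exponentially small error. They also generate the probabilistic feedforward gates of Ref. [1], once we condition on the angles that set their probabilities.
- **Energies.** A Hamiltonian with polynomially many Pauli terms is handled term by term.

Entangling power is defined in Appendix A, with the normalization of Ref. [1]. It equals $1$ for a Haar-random gate and takes its maximum value $10/9$ for CZ, CNOT and iSWAP.

### B. Relation to existing results

Angrisani et al. [3] estimate observables of locally scrambling unitary circuits on $n$ qubits at a cost $n^{O(\log(1/\epsilon))}$ per layer. Observation 4 of Ref. [1] extends this to single-qubit feedforward by purifying each operation. Reference [6] obtains polynomial time when single-qubit noise or feedforward acts at a constant rate. These arguments do not cover a general controller, whose purification is a large circuit with no scrambling.

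Mele et al. [7] asked how feedforward changes the picture. Wu et al. [5] answered this in the worst case, and also gave an efficient algorithm for constant depth with $O(\log n)$ bits of feedback. We know of no earlier average-case guarantee for unrestricted feedforward.

On the trainability side, Yan et al. [4] give conditions under which shallow circuits with nonlocal feedforward avoid barren plateaus. Shirgure et al. [8] study limitations of local nonunitary gadgets. Theorem 3 is an upper bound that holds for all controllers.

Our proofs borrow several tools:

- Pauli paths [3, 9] and the statistical mechanics ("stat-mech") model of second moments [1, 10–12].
- Polymer recursions and their algorithmic use [13–15]. Reference [16] uses a polymer expansion to sample noisy circuits.
- Extrapolation from damped circuits, as in zero-noise extrapolation [17].
- Counting connected sets by realizing them as disjoint events, a device from percolation theory (see, e.g., Ref. [18]).

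## III. Classical simulability

### A. Average-case easiness

The algorithm is given $\theta$ and black-box access to the controller. On input $x_{<t}$, the box returns the next operation, its matrix, and for a two-qubit gate the three moments $a,b,d$ of Appendix A. We count these calls, evaluations of $f$, and arithmetic operations at unit cost.

**Theorem 1 (formal).** *Suppose that every two-qubit gate the controller can select has entangling power at least $\alpha\in(0,10/9]$. Given $\theta$ and $\epsilon\in(0,1)$, a randomized classical algorithm outputs records $x^{(1)},\dots,x^{(M)}$ and real weights $u_1,\dots,u_M$ such that, for every fixed $f$,*
$$\mathbb E\Big|\sum_iu_if(x^{(i)})-L(\theta)\Big|^2\le\epsilon^2 .\tag{1}$$
*The expectation is over $\theta$ and the randomness of the algorithm. The running time is*
$$N^{O(1)}\,(2/\epsilon)^{O(\alpha^{-1}\log^2(2/\alpha))},$$
*with absolute implied constants.*

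**Corollary 1 (Absence of barren plateaus implies simulability).** *Let $\alpha$ be constant and let $\mathrm{Var}_\theta L\ge1/\mathrm{poly}(N)$. Then $L(\theta)$ can be estimated to within $\epsilon\sqrt{\mathrm{Var}_\theta L}$, with probability $1-\xi$, in time $\mathrm{poly}(N,1/\epsilon,1/\xi)$.*

This follows from Eq. (1) by Markov's inequality. Gradients can be estimated as well. The derivative along a Pauli rotation that multiplies a Haar-random gate is a difference of two losses at shifted parameters, and the shift preserves the distribution of $\theta$.

**Theorem 2 (formal).** *For every adaptive circuit, Eq. (1) can be achieved in time $\exp\big(O(\log(2/\epsilon)\log^3N)\big)$.*

### B. Proof idea

There are two obstacles. There are exponentially many records, each with its own circuit. In addition, the controller can make the loss sensitive to any subset of the outcomes, so there is no fixed light cone to follow.

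We cover each Pauli path by a random set of qubits, its *envelope*, which evolves by the rules of the stat-mech model. We multiply the path by $y$ for every preparation that starts part of the envelope, and by $z$ for every gate on its boundary. Gates inside the envelope cost nothing. This defines a polynomial $L(y,z)$ with $L(1,1)=L$. We then prove two facts.

1. For small positive $y$ and $z$, $L(y,z)$ is the mean of $f$ under a probability distribution that can be sampled one outcome at a time. The controller can therefore simply be run on the samples.
2. The second moment of $L(y,z)$ is at most $1$ on complex discs of radius greater than $1$. At the level of second moments, all the controller can do is divide a unit of weight between using an outcome and ignoring it. We show that no way of dividing it makes large envelopes important.

Polynomial extrapolation of degree $O(\log(1/\epsilon))$ then recovers $L(1,1)$.

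### C. Caveats and criticisms

1. **The result concerns random parameters.** It does not simulate a full training run, which may reach atypical parameters.
2. **Blindness is necessary.** With CZ entanglers, a controller that knows $\theta$ can undo every random gate and run any quantum computation.
3. **The weights have both signs.** We do not sample from the true distribution of records.
4. **The exponent is large.** The theorem is a complexity statement, and we have not optimized its constants.
5. **Not all noise is covered.** The model includes the stochastic noise of Section II A, but not amplitude damping.

## IV. Barren plateaus

Reference [1] considers gates whose stat-mech transfer matrix has nonnegative entries. In the notation of Appendix A this means $a,b\ge d$. Haar-random gates have this property.

Suppose that the last $k\ge1$ steps are measurements and that $f$ is the $\pm1$ parity of their outcomes. Up to single-qubit gates, this is a general Pauli loss. For a record $x$, let $L^x$ be the loss of the *frozen* circuit. This circuit always performs the operations that the controller selects on $x$, and it discards the qubits measured before the last $k$ steps.

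**Theorem 3 (formal).** *If every two-qubit gate satisfies $a,b\ge d$, then*
$$\mathrm{Var}_\theta L\le2^{-N}\sum_x\mathrm{Var}_\theta L^x .$$

In a frozen circuit, each reuse of a measured qubit is a reset. Consider a fixed architecture in which the controller chooses only single-qubit corrections. All the variances on the right are then equal, by Eq. (D1) below. The resets of Ref. [1] thus give the largest possible variance, and a barren plateau that survives them survives every decoder.

## V. Outlook and conclusions

Parameter-blind feedforward gives no superpolynomial advantage for evaluating a loss at a locally scrambling initialization with constant entangling power. An advantage must come from another source, such as training, correlated parameters, unscrambled entangling gates, or a controller that uses the parameters. It remains open whether Theorem 2 can be improved to polynomial time, and whether Theorem 1 extends to arbitrary weak nonunital noise.

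## Appendix A: Definitions and notation

**Gates.** For a two-qubit gate $U$ and Pauli operators $P,Q$, let $R(Q,P)=\frac14\mathrm{Tr}(QUPU^\dagger)$. For subsets $s,\tau$ of the two qubits, let
$$m(s,\tau)=\sum_{\mathrm{supp}P=s}\ \sum_{\mathrm{supp}Q=\tau}\mathbb E\,R(Q,P)^2 .$$
The matrix $R$ is orthogonal and fixes the identity, so
$$\sum_\tau m(s,\tau)=3^{|s|},\qquad\sum_sm(s,\tau)=3^{|\tau|},\qquad m(\emptyset,\emptyset)=1.\tag{A1}$$
Local scrambling gives two further facts:
$$\mathbb E\,R(Q,P)R(Q',P')=0\ \text{ for }Q\ne Q',\qquad\mathbb E\,R(Q,P)^2\text{ depends on }Q\text{ only through }\mathrm{supp}\,Q.\tag{A2}$$

Call the two qubits $i$ and $i'$, and define
$$m(\{i\},\{i\})=3a,\qquad m(\{i\},\{i'\})=3b,\qquad m(\{i\},\{i,i'\})=9d .$$
Then $a+b+3d=1$. These numbers do not depend on which qubit is called $i$, because every two-qubit unitary is locally equivalent to one that commutes with SWAP. The *entangling power* is $5d$. It is known that $5d\le10/9$ [1, 12].

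Define a probability distribution on subsets $\sigma\subseteq\{i,i'\}$ by
$$c_{\{i,i'\}}=d,\quad c_{\{i\}}=(a-d)_+,\quad c_{\{i'\}}=(b-d)_+,\quad c_\emptyset=2d+\min(a,d)+\min(b,d).$$
For $a,b\ge d$ this is the stat-mech update rule of Ref. [1]. For every $\tau$,
$$3^{-|\tau|}\sum_{s\subseteq\{i\}}m(s,\tau)\le\sum_{\sigma\supseteq\tau}c_\sigma .\tag{A3}$$
Indeed, the left side takes the values $1,a,b,d$, and the right side the values $1,\max(a,d),\max(b,d),d$. Equality holds if $a,b\ge d$. For $d>0$, let $\kappa(\sigma|\tau)$ be the distribution $c$ conditioned on $\sigma\supseteq\tau$.

**Pauli paths.** Fixing $x$ fixes all the operations. A Pauli path is a sequence $(P_0,\dots,P_N)$, where $P_t$ is a Pauli string on the qubits present after step $t$. Its amplitude is $\prod_tR_t(P_t,P_{t-1})$. The matrix $R_t$ is the identity on idle qubits, and on the qubits acted on it is:

- the Pauli transfer matrix, for a gate;
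- $\langle0|V^\dagger QV|0\rangle$, for a preparation whose new qubit carries $Q$;
- $1$, $(-1)^{x_t}$, $0$ or $0$, for a measurement of a qubit that carries $I$, $Z$, $X$ or $Y$ respectively.

Expanding the state in the Pauli basis gives
$$\Pr[x\mid\theta]=2^{-N}\sum_{\text{paths}}\prod_tR_t(P_t,P_{t-1}).\tag{A4}$$
A preparation or measurement is *active* in a path if its qubit carries a non-identity Pauli. The Bloch vector of a prepared qubit has mean zero and covariance $I/3$.

**Constants.** We use
$$\eta=\frac{\alpha}{50},\qquad\delta=\frac\eta6,\qquad\lambda=1+\frac\eta2,\qquad B=\frac6\eta,\qquad z_0=\frac1{40B^2}.$$

## Appendix B: The stat-mech model with a controller

### 1. Envelopes and polymers

**Definition 2 (Envelope).** Fix $x$ and a path of nonzero amplitude. Its envelope is a random sequence $e_0=\emptyset,e_1,\dots,e_N$. Each $e_t$ is a family of disjoint sets of qubits, called *clusters*. It changes only as follows.

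- An active preparation creates a new cluster containing the new qubit.
- A gate with both of its qubits in clusters merges those clusters, if they are distinct.
- A two-qubit gate with exactly one qubit $i$ in a cluster is a *boundary gate*. Let $\tau$ be the support of $P_t$ on the pair. The qubit $i$ is replaced in its cluster by a set $\sigma$ drawn from $\kappa(\cdot|\tau)$.
- A measured qubit is removed from its cluster. If $P_t$ is the identity on the rest of that cluster, the cluster *closes* and is deleted.

Write $K_t(e_t|e_{t-1},\mathrm{supp}P_t)$ for this probability kernel.

Call a pair $(s,e)$ *valid* if the clusters of $e$ cover $s$ and each of them intersects $s$. By induction, $(\mathrm{supp}P_t,e_t)$ is always valid. In particular, **a cluster can close only at an active measurement.**

Let $p$ count the active preparations and $g$ the boundary gates. Define
$$Z(x;y,z)=\sum_{\text{paths}}\Big(\prod_tR_t\Big)\,\mathbb E_{\text{envelope}}[y^pz^g],\qquad L(y,z)=2^{-N}\sum_xf(x)Z(x;y,z).$$
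By Eq. (A4), $L(1,1)=L$. Envelopes play no role in $L(y,1)$, which is thus defined for any entangling power.

A *cell* is a pair (qubit, $t$) with the qubit present after step $t$. The inputs of step $t$ are the cells at time $t-1$ of the qubits it acts on, and its outputs are their cells at time $t$. Two cells are adjacent if both are inputs or outputs of one step, or if they are consecutive cells of an idle qubit.

**Definition 3 (Polymer).** Fix $x$ and a measurement step $T$. A polymer *closing at $T$* is a connected set $D$ of cells with times less than $T$ that contains the input of step $T$ and obeys two rules at every earlier step:

- For an idle qubit or a single-qubit gate, the earlier cell is in $D$ if and only if the later one is.
- A two-qubit gate with no input in $D$ has no output in $D$. One with both inputs in $D$ has both outputs in $D$.

A two-qubit gate with exactly one input in $D$ is a boundary gate of $D$, and $\sigma$ denotes its set of outputs in $D$. The *footprint* of $D$ consists of its $p(D)$ preparations and its $g(D)$ boundary gates. Its *size* is $|D|=p(D)+g(D)\ge1$. Polymers are *compatible* if their footprints are disjoint.

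Each footprint step adds at most one qubit. So $D$ holds at most $|D|$ qubits at any time and contains the inputs of at most $|D|$ measurements. It may contain many more gates.

**Lemma 1 (Polymer expansion).** *We have $Z(x;y,z)=Z_N$, where*
$$Z_t=\sum_{\mathcal D}\prod_{D\in\mathcal D}y^{p(D)}z^{g(D)}A_D\tag{B1}$$
*and the sum is over compatible families of polymers that close by step $t$. If $D$ closes at $T$, then $A_D$ is real, depends on the record only through $x_{\le T}$, and changes sign when $x_T$ is flipped. For every $\theta$ it satisfies $|A_D|\le2^{|D|}$ and can be computed in time $\mathrm{poly}(N)4^{|D|}$.*

*Proof.* Say that a step *meets* $D$ if it has an input or output in $D$. We first show that two polymers are compatible exactly when no step meets both. A common footprint step clearly meets both. Conversely, take the earliest step that meets both. The polymers share none of its inputs, since otherwise the previous operation on that qubit would also meet both. The step is therefore a preparation in both, or a gate with one input in each. In either case it lies in both footprints. The same reasoning shows that compatible polymers share no cell.

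In an envelope, a closing cluster and all its predecessors sweep out a polymer. No step meets two of these polymers, because their clusters would have merged. Conversely, a compatible family determines the sequence $(e_t)$: the clusters at time $t$ come from the connected components, up to time $t$, of the polymers that have not yet closed.

Given the family, a contributing path is the identity outside it. Each factor $R_t$ or $K_t$ then equals $1$ or depends on a single polymer. This proves Eq. (B1), with $A_D$ the sum over paths supported in $D$ of the amplitude times the probability that the envelope is $D$. The closing measurement is active, which gives the factor $(-1)^{x_T}$.

To compute $A_D$, propagate the vector of at most $4^{|D|}$ Pauli coefficients on the current qubits of $D$. An active preparation tensors it with a unit vector. A gate acts isometrically. Each $K_t$ multiplies the coordinates by numbers in $[0,1]$. A measurement has Euclidean operator norm $\sqrt2$. Hence $|A_D|\le2^{|D|/2}$. ∎

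### 2. Large polymers are rare

Define
$$\omega(D)=\delta^{p(D)}\prod_{\text{boundary gates of }D}\lambda c_\sigma .$$

**Lemma 2.** *For every $x$:*

*(a) The polymers closing at any given step satisfy $\sum_D\omega(D)\le1$.*

*(b) At most $B^n$ polymers of size $n$ have a given step in their footprint.*

*(c) Given $x_{<T}$, the polymers of size at most $\ell$ closing at $T$ can be listed, with failure probability $\xi$, in time $\mathrm{poly}(N,B^\ell,\log(1/\xi))$.*

*Proof.* We run a voter model on the cells. Each prepared qubit is independently *alive* with probability $\zeta=\eta/3$. Idle qubits and single-qubit gates preserve this state. At a two-qubit gate, each output copies one of the inputs, according to an independently chosen rule.

Seen from input $i$, a rule is the set $\sigma$ of outputs that copy $i$. With $q=(c_\emptyset+d)/2$, we give it probability
$$\nu_\sigma=\begin{cases}0.95\,q,&|\sigma|\in\{0,2\},\\c_\sigma+0.05\,q,&|\sigma|=1.\end{cases}$$
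These numbers sum to $1$ and describe the same law from either input.

Since $a+b\ge1/3\ge d$, we have $3d\le c_\emptyset\le4d$. Hence $q\ge2d$ and $q\ge\frac58c_\emptyset$. It follows that $\frac95d\le0.9q$, that $\frac59c_\emptyset\le0.9q$, and that $0.05q\ge\eta$. As $\eta\le1/45$, we obtain
$$\nu_\sigma\ge\eta,\qquad\nu_\sigma\ge(1+\eta)\,c_\sigma\,(9/5)^{|\sigma|-1}.\tag{B2}$$

For $D$ closing at $T$, let $E_D$ be the event that $D$ is a connected component of the alive cells with times less than $T$. Suppose that each boundary gate of $D$ picks the rule $\sigma$ prescribed by $D$. Then every cell of $D$ inherits its state from a preparation in $D$. Every other cell with time less than $T$ inherits it from a preparation outside $D$.

Now require that the preparations in $D$ be alive. Require also that the at most $g(D)$ preparations feeding the other inputs of its boundary gates be dead. Then all of $D$ is alive and all adjacent cells are dead. Therefore
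$$\Pr[E_D]\ge\zeta^{p(D)}(1-\zeta)^{g(D)}\prod\nu_\sigma\ge(\eta/3)^{|D|}.\tag{B3}$$

(a) Counting the qubits of $D$ gives $p(D)+\sum(|\sigma|-1)\ge0$. By Eqs. (B2) and (B3),
$$\Pr[E_D]\ge(5\zeta/9)^{p(D)}\big[(1-\zeta)(1+\eta)\big]^{g(D)}\prod c_\sigma\ge\omega(D).$$
For a fixed closing step the events $E_D$ are disjoint, which proves (a).

(b) Fix an outcome of the voter model. The polymers $D$ for which $E_D$ holds and whose footprint contains the given step are nested, and they have distinct closing steps. Among those of size $n$, the last contains the inputs of all their closing measurements, so there are at most $n$ of them. Taking expectations and using Eq. (B3) bounds the count by $n(3/\eta)^n\le B^n$.

(c) Run the voter model $J$ times, and record the alive component of the input of step $T$. It is empty or a polymer. By Eq. (B3), each polymer of size at most $\ell$ appears with probability at least $B^{-\ell}$, and there are at most $B^\ell$ of them. One is missed with probability at most $B^\ell e^{-J/B^\ell}$. ∎

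### 3. A bound that holds for every controller

**Lemma 3.** *We have $\mathbb E_\theta|L(y,z)|^2\le1$ for complex $y,z$ in each of these cases:*

*(a) $|y|^2\le3$ and $z=1$, with no assumption on the entangling power.*

*(b) $|y|^2\le3\delta$ and $|z|^2\le\lambda$.*

*Proof.* **Step 1: a backward recursion.** Let $\chi_t$ be $y$ at an active preparation, $z$ at a boundary gate, and $1$ otherwise. For valid $(\mathrm{supp}P,e)$, define $\Psi_N=f(x)$ and
$$\Psi_{t-1}(P,e)=\mathbb E_{x_t}\sum_{Q,e'}R_t(Q,P)\,K_t(e'|e,\mathrm{supp}\,Q)\,\chi_t\,\Psi_t(Q,e').$$
Here and below, averages over record bits are uniform. Then $\Psi_t$ is a function of $x_{\le t}$ and $\theta_{>t}$, and $\Psi_0=L(y,z)$. Put
$$H_t(s,e)=\sum_{\mathrm{supp}P=s}\mathbb E_\theta|\Psi_t(P,e)|^2 .$$

For $j\in\{0,1\}$, let $\Psi_t^j=\mathbb E_{x_t}(-1)^{jx_t}\Psi_t$, and define $H_t^j$ from $\Psi^j_t$ in the same way. The parallelogram law gives $H_t^0+H_t^1=\mathbb E_{x_t}H_t$. We can therefore write
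$$H_t^j(s,e)=\pi_t(j|s,e)\,\mathbb E_{x_t}H_t(s,e),$$
where $\pi_t(\cdot|s,e)$ is a probability distribution on $\{0,1\}$ that depends on $x_{<t}$. This is all we will need to know about $\pi_t$.

We claim that
$$H_{t-1}(s,e)\le\sum_{s',e'}W_t(s,s')\,K_t(e'|e,s')\,|\chi_t|^2\,\pi_t(j|s',e')\ \mathbb E_{x_t}H_t(s',e').\tag{B4}$$
Here $j=1$ if step $t$ measures a qubit of $s$, and $j=0$ otherwise. The weight $W_t(s,s')$ vanishes unless $s$ and $s'$ agree on the idle qubits. When they agree, it is given by the following table.

| Step | $W_t(s,s')$ |
|---|---|
| gate on a pair $\Gamma$ | $3^{-\lvert s'\cap\Gamma\rvert}\,m(s\cap\Gamma,s'\cap\Gamma)$ |
| single-qubit gate | $1$ if $s=s'$, otherwise $0$ |
| preparation | $1/3$ if active, otherwise $1$ |
| measurement | $1$ |

For a two-qubit gate, $\Psi_{t-1}(P,e)=\sum_QR_t(Q,P)\Phi(Q)$, where $\Phi(Q)=\sum_{e'}K_t\chi_t\Psi_t^0(Q,e')$. The function $\Phi$ is independent of $\theta_t$. By Eq. (A2),
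$$H_{t-1}(s,e)=\sum_{s'}W_t(s,s')\sum_{\mathrm{supp}\,Q=s'}\mathbb E|\Phi(Q)|^2 .$$
Jensen's inequality for $K_t$ then gives Eq. (B4).

A preparation is handled in the same way, using the moments of its Bloch vector. A single-qubit gate acts orthogonally on the strings of each support. At a measurement, the only nonzero values are $\Psi_{t-1}(Q\otimes Z^j,e)=\Psi_t^j(Q,e')$. This proves the claim.

**Step 2: part (a).** For $z=1$, run Step 1 without envelopes and sum Eq. (B4) over $s$. Using Eq. (A1), $|y|^2/3\le1$ and $\pi_t(0|s')+\pi_t(1|s')=1$, we get
$$\sum_sH_{t-1}(s)\le\mathbb E_{x_t}\sum_{s'}H_t(s').$$
Hence $H_0\le\mathbb E_xf(x)^2\le1$.

**Step 3: part (b).** Iterating Eq. (B4) gives $H_0\le\mathbb E_x\Sigma(x)$, where
$$\Sigma(x)=\sum_{(s_t,e_t)_t}\ \prod_{t=1}^NW_tK_t|\chi_t|^2\pi_t$$
and the sum is over sequences of valid pairs. Fix $x$. We show that $\Sigma(x)\le1$.

Let $\mathcal D$ be a compatible family of polymers that all close after step $t$. Let $s$ be a subset of their qubits at time $t$. Define $h_t(s,\mathcal D)$ as the sum of the product of the first $t$ factors of $\Sigma$. This sum runs over all compatible extensions of $\mathcal D$ by polymers closing by step $t$, and over all valid supports $s_0,\dots,s_t=s$. Thus $\Sigma(x)=h_N(\emptyset,\emptyset)$.

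Let $\omega_t(\mathcal D)$ be the product of those factors of $\prod_{D\in\mathcal D}\omega(D)$ that belong to steps up to $t$. We prove by induction that
$$h_t(s,\mathcal D)\le\omega_t(\mathcal D)\qquad\text{for all }s,\mathcal D.\tag{B5}$$
Both sides are $1$ at $t=0$. If step $t$ is not a measurement, no polymer closes at $t$, and we bound $\pi_t$ by $1$. There are six cases.

1. *A single-qubit gate, or a gate or preparation that does not meet $\mathcal D$.* The previous support is determined, and the factor is at most $1$.
2. *A preparation in $\mathcal D$.* The factor is at most $|y|^2/3\le\delta$.
3. *A gate with both inputs in $\mathcal D$.* The weights $W_t$ sum to $1$ over the previous support, by Eq. (A1).
4. *A boundary gate with input $i$ in $\mathcal D$.* The previous support on the pair lies in $\{i\}$. By Eq. (A3) and the definition of $\kappa$, the factors sum to at most $\lambda c_\sigma$.
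5. *A measurement of a qubit $i$ in $\mathcal D$.* Then $h_t(s,\mathcal D)$ is at most a convex combination of $h_{t-1}(s,\mathcal D)$ and $h_{t-1}(s\cup\{i\},\mathcal D)$.
6. *A measurement of a qubit $i$ outside $\mathcal D$.* Either $i$ lies in no polymer and the measurement is inactive, or a new polymer $D$ closes at $t$ and the measurement is active.

Cases 1–5 give Eq. (B5) directly. In case 6, closing deletes the whole cluster. So $e_t$ is determined by $\mathcal D$ alone, and the same distribution $\pi_t(\cdot|s,e_t)$ applies to all the alternatives. Hence
$$\begin{aligned}h_t(s,\mathcal D)&\le\pi_t(0|s,e_t)\,h_{t-1}(s,\mathcal D)+\pi_t(1|s,e_t)\sum_Dh_{t-1}(s\cup\{i\},\mathcal D\cup\{D\})\\&\le\omega_t(\mathcal D)\Big[\pi_t(0|s,e_t)+\pi_t(1|s,e_t)\sum_D\omega(D)\Big]\le\omega_t(\mathcal D),\end{aligned}$$
by Lemma 2(a). This proves Eq. (B5), and so $\Sigma(x)\le1$. ∎

## Appendix C: The polynomial-time algorithm

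**Lemma 4 (Sampling the damped circuit).** *For every $\theta$ and all $y,z\in[0,z_0]$, the function $2^{-N}Z(x;y,z)$ is a probability distribution on records. It can be sampled to total variation error $\xi$ in time $\mathrm{poly}(N,B,1/\xi)$.*

*Proof.* Fix $t$ and $x_{\le t}$, and write $w_D=y^{p(D)}z^{g(D)}A_D$. By Lemmas 1 and 2(b), the polymers of size $n$ with a given step in their footprint satisfy
$$\sum|w_D|\le(2Bz_0)^n=(20B)^{-n}.\tag{C1}$$

For $\Lambda\subseteq\{1,\dots,t\}$, let $Z(\Lambda)$ be the sum (B1) restricted to footprints inside $\Lambda$. For $v\in\Lambda$, let $\rho(v,\Lambda)=Z(\Lambda\setminus\{v\})/Z(\Lambda)$. At most one polymer in a family has $v$ in its footprint. Therefore
$$\frac1{\rho(v,\Lambda)}=1+\sum_Dw_D\prod_{i=2}^{|D|}\rho\big(v_i,\Lambda\setminus\{v_1,\dots,v_{i-1}\}\big),\tag{C2}$$
where $D$ runs over polymers with footprint $\{v_1=v,v_2,\dots,v_{|D|}\}\subseteq\Lambda$. By Eq. (C1) and induction on $|\Lambda|$, the sum has modulus at most $1/2$. So $Z(\Lambda)>0$ and $\rho\in[2/3,2]$. In particular, $Z_t>0$.

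Each term of $Z_t-Z_{t-1}$ contains exactly one polymer closing at $t$, and so changes sign with $x_t$. Thus $\mathbb E_{x_t}Z_t=Z_{t-1}$. Since $Z_0=1$, the function $2^{-N}Z_N$ is a probability distribution with marginals $2^{-t}Z_t$.

To approximate $\rho$, set $\rho_0=1$. For $\ell\ge1$, define $\rho_\ell$ by Eq. (C2), keeping only polymers with $|D|\le\ell$ and using $\rho_{\ell-|D|}$ on the right. Again $\rho_\ell\in[2/3,2]$.

We claim that $|\rho-\rho_\ell|\le B^{-\ell}$. This holds for $\ell=0$. By induction, a polymer of size $n$, whether kept or omitted, contributes an error of at most $|w_D|\,4^nB^{n-\ell}$ to Eq. (C2). Hence
$$|\rho-\rho_\ell|\le4\,|\rho^{-1}-\rho_\ell^{-1}|\le4B^{-\ell}\sum_{n\ge1}5^{-n}=B^{-\ell}.$$
The number of recursive calls obeys $C_\ell\le1+\sum_{n\le\ell}nB^nC_{\ell-n}$, which gives $C_\ell\le(5B)^\ell$.

Since $Z_t^{-1}=\prod_{v\le t}\rho(v,\{1,\dots,v\})$, we obtain $Z_t$ with relative error $O(NB^{-\ell})$. Now generate the record in order. At step $t$, query the controller. If it selects a measurement, list the new polymers by Lemma 2(c) and compute their weights. Draw $x_t$ with probabilities proportional to the two approximate values of $Z_t$.

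Apart from listing failures, the total variation error is $O(N^2B^{-\ell})$. Choose the least $\ell$ that makes this at most $\xi/2$, and allow each list to fail with probability $\xi/(2N)$. ∎

Write $\|X\|=(\mathbb E|X|^2)^{1/2}$.

**Lemma 5 (Extrapolation).** *Let $F$ be a polynomial with random coefficients such that $\|F(w)\|\le1$ for $|w|=r$, where $r\ge1+2z_0$. Let $k\ge1$ and $w_i=iz_0/k$ for $0\le i\le k$. There are explicit real numbers $\mu_i$ with $\sum_i|\mu_i|\le(2e/z_0)^k$ and*
$$\Big\|F(1)-\sum_i\mu_iF(w_i)\Big\|\le\frac r{r-1}\Big(\frac2{1+r}\Big)^{k+1}.$$

*Proof.* Take the Lagrange coefficients $\mu_i=\prod_{j\ne i}(1-w_j)/(w_i-w_j)$. Then
$$\sum_i|\mu_i|\le\sum_i\frac{(k/z_0)^k}{i!\,(k-i)!}=\frac{(2k/z_0)^k}{k!}\le(2e/z_0)^k .$$
By the residue theorem, the error equals
$$\frac1{2\pi \mathrm i}\oint_{|w|=r}\frac{F(w)}{w-1}\prod_{j=0}^k\frac{1-w_j}{w-w_j}\,dw .$$
On the contour, $|w-w_j|\ge(1+r)/2$. Minkowski's inequality gives the bound. ∎

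**Proof of Theorem 1.** First apply Lemma 5 to $y\mapsto L(y,1)$ with $r=\sqrt3$, using Lemma 3(a). Degree $O(\log(2/\epsilon))$ gives nodes $y_i\in[0,z_0]$ with
$$\Big\|L-\sum_i\mu_iL(y_i,1)\Big\|\le\frac\epsilon3,\qquad M_1:=\sum_i|\mu_i|\le(2/\epsilon)^{O(\log(2/\alpha))}.$$

Next apply it to each $z\mapsto L(y_i,z)$ with $r=1+\eta/5$. Lemma 3(b) applies because $z_0^2\le3\delta$ and $r^2\le\lambda$. Degree $O(\eta^{-1}\log(M_1/(\eta\epsilon)))$ gives nodes $z'_j\in[0,z_0]$ with
$$\Big\|L(y_i,1)-\sum_j\mu'_jL(y_i,z'_j)\Big\|\le\frac\epsilon{3M_1},\qquad M_2:=\sum_j|\mu_j'|\le(2/\epsilon)^{O(\alpha^{-1}\log^2(2/\alpha))}.$$

Let $\epsilon'=\epsilon/(3M_1M_2)$. For each $(i,j)$, use Lemma 4 with $\xi=\epsilon'/4$ to draw $n=\lceil4/\epsilon'^2\rceil$ independent records. Give each of them the weight $\mu_i\mu'_j/n$. For every $\theta$ and $f$, the empirical mean of $f$ estimates $L(y_i,z'_j)$ with bias at most $\epsilon'/2$ and standard deviation at most $\epsilon'/2$.

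The triangle inequality now gives Eq. (1). The total time is $\mathrm{poly}(N,B,1/\epsilon')$, which has the stated form. ∎

## Appendix D: Weak gates and the variance bound

Fix $x$. For a sequence of supports $\gamma=(s_0,\dots,s_N)$, let $A_\gamma$ be the total amplitude of the paths with these supports. Two distinct sequences with nonzero amplitude first differ at the output of a preparation or a two-qubit gate. Scrambling at that step makes their amplitudes orthogonal in $L^2(\theta)$. The calculation in Step 1 of Lemma 3, with $x$ and $\gamma$ fixed, gives
$$\mathbb E_\theta A_\gamma^2=\prod_tW_t(s_{t-1},s_t).\tag{D1}$$
We call this product the *weight* of $\gamma$.

**Proof of Theorem 2.** Equation (A1) gives two normalizations.

- *Backward.* Fix the set of active measurements after step $t$. Then $\prod_{u>t}W_u$ sums to at most $1$ over $s_t,\dots,s_N$.
- *Forward.* Fix the set of active preparations, and let $n_t$ count the active measurements up to step $t$. Then $3^{|s_t|+n_t}\prod_{u\le t}W_u$ sums to at most $1$ over $s_0,\dots,s_t$. Indeed, it is the product of the transition probabilities $3^{-|s|}m(s,\tau)$ of the two-qubit gates.

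Let $\widetilde Z(x)$ be the total amplitude of the paths that have at most $k$ active preparations and Pauli weight at most $w$ at all times. We bound the omitted part of $L$ in three pieces.

1. The paths with exactly $p$ active preparations give the coefficient of $y^p$ in $L(y,1)$. By Lemma 3(a) and Cauchy's estimate, its norm is at most $3^{-p/2}$. So the paths with $p>k$ contribute norm $O(3^{-k/2})$.
2. For each $x$, the sequences with $p\le k$ and $n_N>J$ have total weight at most $(N+1)^k3^{-J}$, by the forward normalization.
3. The sequences with $p\le k$, $n_N\le J$ and $|s_t|>w$ for some $t$ have total weight at most $N(N+1)^{k+J}3^{-w}$. Here we use the forward normalization up to $t$ and the backward one after $t$.

Choose $k=O(\log(2/\epsilon))$, $J=O(k\log N)$ and $w=O(J\log N)$ with sufficiently large constants. Orthogonality and Jensen's inequality in $x$ give $\|L-\mathbb E_xf(x)\widetilde Z(x)\|\le\epsilon/2$.

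Each $\widetilde Z(x)$ is computed in time $N^{O(w)}$ by propagating the strings of weight at most $w$, together with a counter for $p$. The forward normalization gives $\mathbb E_\theta\widetilde Z(x)^2\le(N+1)^k$. So $M=O((N+1)^k/\epsilon^2)$ uniform records, with weights $\widetilde Z(x)/M$, achieve Eq. (1). ∎

**Proof of Theorem 3.** Let $T=N-k$, and let $A$ be the set of the $k$ qubits present after step $T$. Run Step 1 of Lemma 3 without envelopes and with $y=z=1$. Then $\Psi_T(P)$ is $1$ for $P=Z^{\otimes k}$ and $0$ otherwise. Iterating Eq. (B4) gives $\mathbb E_\theta L^2\le\mathbb E_x\,\phi_T(A)$, where
$$\phi_0=1,\qquad \phi_t(s')=\sum_s\phi_{t-1}(s)\,W_t(s,s')\,\pi_t(j|s').$$

Let $\phi_t^\circ$ be the same quantity with $\pi_t(0|\cdot)=1$. It keeps exactly the sequences in which every measurement up to step $T$ is inactive. These are the ones that contribute to the frozen circuit. The averaged output state of that circuit is maximally mixed, so $\mathbb E_\theta L^x=0$. By Eq. (D1),
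$$\mathrm{Var}_\theta L^x=\phi^\circ_T(A).$$

Let $S_t$ be the stat-mech walk of Ref. [1]. A prepared qubit joins $S_t$ with probability $1/3$. At a gate with exactly one qubit in the set, that qubit is replaced by $\sigma$ with probability $c_\sigma$. Measured qubits are removed. Since $a,b\ge d$, Eq. (A3) is an equality. Together with Eq. (A1), it gives by induction
$$\phi_t^\circ(s)=\Pr[s\subseteq S_t].$$
In particular, $\phi_t^\circ$ is nonincreasing in $s$.

We now show by induction that $\phi_t\le\phi_t^\circ$. This is immediate at every step except a measurement. At a measurement of qubit $i$,
$$\phi_t(s)\le\pi_t(0|s)\,\phi^\circ_{t-1}(s)+\pi_t(1|s)\,\phi^\circ_{t-1}(s\cup\{i\})\le\phi^\circ_{t-1}(s)=\phi_t^\circ(s).$$
Therefore $\mathrm{Var}_\theta L\le\mathbb E_\theta L^2\le\mathbb E_x\mathrm{Var}_\theta L^x$. ∎
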